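\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\DeclareMathOperator*\argmax{arg\,max}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\y}{\widetilde{y}}

\title{An Elementary Proof of the Localization Rate\\ for Segmenting Watermarked Texts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A watermark is a hidden statistical signal that lets a detector recognize text produced by a language model. When only part of a text of length $m$ is watermarked, Li, Li and Zhang (2024) estimate the boundary from $p$-values computed on windows of size $B$, and bound the error by $O_p(\sqrt{mB\log(m/B)})$. We give a one-page proof that uses only the triangle inequality and Chebyshev's inequality. For errors toward the non-watermarked side, the case written out in their paper, it yields the better bound $O_p(B)$ under weaker assumptions. For errors toward the watermarked side, we show that the theorem as printed is false: some restriction on the drift of the watermarked $p$-values is needed. Under such a restriction, whose constant is sharp, the same proof gives the two-sided theorem. A second short argument gives the bound, without its logarithm, whenever the drift leaves the linear peak on which the original proof relies.
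\end{abstract}

\section{Introduction}

Documents increasingly mix human writing with the output of large language models (LLMs). A provider can make its share recognizable by coupling the generated tokens with a secret key. A detector who holds the key can then ask whether a text is watermarked, and also where the watermarked part begins.

\citet{llz} answer the second question by testing each moving window of the text and looking for a change in the distribution of the resulting $p$-values. Their main result on segmentation, Theorem~3 of their paper, is a convergence rate for the estimated change point. Its proof controls an empirical process over all split points and thresholds at nearly the root-$m$ scale. This takes a version of Ottaviani's inequality for dependent data, a division into odd and even blocks, a growing grid of quantiles, and Hoeffding's inequality.

We show that such fine control can be avoided. Whenever the estimator misses the boundary, the $p$-values lying between the estimate and the truth must differ in empirical distribution from their own segment by a fixed fraction of the observed jump. This is a deterministic fact, and it holds however large or small the miss is. A law of large numbers at \emph{constant} accuracy then shows that this stretch is short.

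\subsection{Related works and contributions}

The $p$-value approach to segmentation was combined with adaptive tests by \citet{lll}. Other formulations use epidemic change points \citep{brk} or token-level multiple testing \citep{blanchet}, and lead to different estimators.

The present work is closer to the literature on nonparametric change point estimation. For independent data, \citet{carlstein} proved consistency of estimators of this kind and \citet{dumbgen} obtained an error of $O_p(1)$. Multiple changes in Kolmogorov--Smirnov distance are treated by \citet{padilla}. The closest result is that of \citet{bwz}, who obtain an error of $O_p(1)$ from correlation bounds alone. They assume one marginal law on each side of the change. Their proof establishes consistency first and the rate afterwards, using a moment maximal inequality and bracketing.

Our tools are classical. As we recall it, comparing the criterion at a candidate split with a multiple of the criterion at the true split is a device from this same line of work. We use it in an exact pathwise form, which needs no consistency step. Lemma~\ref{lem-lln} combines the usual proof of the Glivenko--Cantelli theorem with the geometric subsequences used for the strong law, as in \citet{etemadi}. The complementary Theorem~\ref{thm-peak} uses the splitting into residue classes of \citet{hoeffding}, symmetrization, and L\'evy's reflection argument \citep[see][]{vdvw}. Each of these steps is proved below.

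This paper contributes the following.
\\(a) We give an elementary proof of the localization theorem that uses only second moments and improves the rate; see Theorem~\ref{thm-main}. The whole proof is in Appendix~\ref{app-main}.
\\(b) We show that one side of the printed theorem needs a further hypothesis; see Proposition~\ref{prop-counter}. So that the correction loses no case within reach of the original argument, Theorem~\ref{thm-peak} proves the bound from just the inequality that this argument requires.

\section{Problem setup}
\subsection{Change point estimation}

The detector holds a text $\y_{1:m}$, a key $\xi$, and a statistic $\phi$ measuring dependence between keys and strings. It draws fresh keys $\xi^{(1)},\dots,\xi^{(T)}$. For the window $\mathcal{I}_i$ of positions within $B/2$ of $i$, it computes
\[
p_i=\frac{1+\#\{t\le T:\ \phi(\xi^{(t)},\y_{\mathcal{I}_i})\ge\phi(\xi,\y_{\mathcal{I}_i})\}}{T+1}.
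\]
Write $F_{a:b}$ for the empirical cumulative distribution function (cdf) of $p_a,\dots,p_b$. Let $\bar F_{a:b}=\bbE F_{a:b}$, and let $\|\cdot\|$ be the supremum norm. The estimator is any
\begin{equation}\label{eq-est}
\hat\tau\in\argmax_{1\le k<m}\|C_k\|,\qquad
C_k:=\frac{k(m-k)}{m}(F_{1:k}-F_{k+1:m})=k(F_{1:k}-F_{1:m}).
\end{equation}
The statistic $S_{1:m}(k)$ of \citet{llz} equals $m^{-1/2}\|C_k\|$, so this is their estimator.

Let $\tau^*$ be the true change point and put $\gamma=\tau^*/m$. The integer $B\ge1$ and all distributions may depend on $m$. We assume:
\begin{itemize}
\item[(A1)] $p_i$ and $p_j$ are independent whenever $|i-j|>B$, and $B/m\to0$;
\item[(A2)] $p_1,\dots,p_{\tau^*}$ have a common cdf $F_0$, and $\gamma\to\gamma^*\in(0,1)$;
\item[(A3)] $D:=\|F_0-\bar F_{\tau^*+1:m}\|$ satisfies $\liminf_m D>0$.
\end{itemize}
As in the original proof, the $p$-values enter only through such distributional assumptions, and probabilities may be read conditionally on the prompt and the text. If the watermarked part comes first, reverse the sequence.

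Theorem~3 of \citet{llz} also takes $F_0$ uniform and $B\to\infty$, neither of which we need. It asserts that
\begin{equation}\label{eq-source}
|\hat\tau-\tau^*|=O_p(\rho_m/D),\qquad \rho_m:=\sqrt{mB\log(m/B)}.
\end{equation}

\subsection{Drift in the watermarked segment}

The watermarked $p$-values may have different distributions, so the two sides of $\tau^*$ are not symmetric. The original proof treats $\hat\tau\le\tau^*$ and leaves the other case to a similar argument. However, (A1)--(A3) allow a second, stronger change inside the watermarked segment, and then \eqref{eq-source} fails. We measure this effect by
\[
\Delta(r)=\max_{\tau^*+r\le k\le m}\|\bar F_{\tau^*+1:k}-\bar F_{\tau^*+1:m}\|,
\]
where an empty maximum is zero. For positive integers $r_m$, consider the condition
\begin{equation}\label{eq-drift}
\limsup_{m\to\infty}\frac{\Delta(r_m)}{D}<\gamma^*.
\end{equation}

\begin{example}[A common law]\label{ex-common}
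If the watermarked $p$-values share one cdf, then $\Delta(1)=0$. If the first $B$ of them are arbitrary, as windows overlapping the boundary may be, and the rest share one cdf, then $\Delta(r)\le B/r$ for $r\ge B$. In both cases \eqref{eq-drift} holds with $r_m=O(B)$.
\end{example}

\begin{example}[Different laws with a stable average]\label{ex-stable}
\citet{llz} paraphrase (A3) as convergence of the empirical cdfs of watermarked sub-strings to a non-uniform limit $F_1$. Suppose this is required of all long initial sub-strings, in the sense that $\max_{k\ge\tau^*+\rho_m}\|\bar F_{\tau^*+1:k}-F_1\|\to0$. Then \eqref{eq-drift} holds with $r_m=\lceil\rho_m\rceil$, and its left side is zero. The individual laws are otherwise unrestricted.
\end{example}

\section{Sub-string localization}

We can now state the main result.

\begin{theorem}\label{thm-main}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] With no further condition, $\max(\tau^*-\hat\tau,0)=O_p(B)$.
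\item[(ii)] If \eqref{eq-drift} holds, then $|\hat\tau-\tau^*|=O_p(B+r_m)$.
\end{itemize}
In particular, \eqref{eq-source} holds whenever \eqref{eq-drift} holds with some $r_m=O(\rho_m)$.
\end{theorem}

\begin{remark}
In Example~\ref{ex-common} the error is $O_p(B)$. The usual two-point argument shows that no estimator does better under these assumptions. Let the $p$-values be constant on consecutive blocks of length $B$ and independent across blocks, uniform on $[0,1]$ before the change and on $[0,1/2]$ after it. Placing the change at two consecutive multiples of $B$ gives two models at total variation distance $1/2$. In one of them, the estimator errs by at least $B/2$ with probability at least $1/4$.
\end{remark}

The next result shows that \eqref{eq-drift} cannot be dropped and that its constant cannot be raised.

\begin{proposition}\label{prop-counter}
Each of the following occurs for some independent sequence satisfying (A1)--(A3) with $F_0$ uniform.
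\begin{itemize}
\item[(i)] All watermarked $p$-values are at most $2\eta$, yet $P(\hat\tau-\tau^*>m/8)\to1$ as $m\to\infty$ through multiples of $4$. Here $\eta\in(0,1/10]$ is arbitrary and may tend to zero.
\item[(ii)] For any prescribed $0<\gamma^*<\kappa<1$, we have $\Delta(1)/D\to\kappa$, and $\hat\tau/m\to(1+\gamma^*)/2$ in probability.
\end{itemize}
\end{proposition}

An independent sequence is $B$-dependent for every $B$, and $\rho_m=o(m)$. Part (i) therefore contradicts \eqref{eq-source} under its printed assumptions, however strongly the watermarked $p$-values concentrate near zero.

\subsection{General drift}

Let $\mu(k)=\|\bbE C_k\|$. For $k\le\tau^*$, Assumption (A2) gives $\mu(k)=k(1-\gamma)D$, and the original proof rests on this linear growth. Repeating that proof for $\hat\tau>\tau^*$ requires $\mu$ to fall linearly after $\tau^*$. One could therefore also repair the statement by postulating this linear peak. That version has a short proof too, under the joint form of $B$-dependence used in the original argument.

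\begin{theorem}\label{thm-peak}
Suppose that $p$-values whose indices are pairwise more than $B$ apart are mutually independent. Then, for every $m$ and all marginal laws,
\begin{equation}\label{eq-regret}
\bbE\Big[\max_k\mu(k)-\mu(\hat\tau)\Big]\le32\sqrt{m(B+1)}.
\end{equation}
Consequently, if $c,D>0$ and $\mu(\tau^*)-\mu(k)\ge cD|k-\tau^*|$ whenever $|k-\tau^*|\ge r\ge0$, then
\[
\bbE|\hat\tau-\tau^*|\le r+\frac{32\sqrt{m(B+1)}}{cD}.
\]
\end{theorem}

With $c$ fixed and $r=0$, this is \eqref{eq-source} without the logarithm, and it allows $D\to0$. The proof of Theorem~\ref{thm-main} does not use this result.

\section{Discussions}

Locating a watermark boundary requires only that the blocks adjacent to it have roughly the right empirical distributions. Since a variance bound is enough for this, the proof needs no exponential inequality and no independence beyond pairs.

Two limitations remain. First, we take $B$-dependence as a hypothesis and do not verify it for a particular watermark. It deserves care, because different windows use the same keys. Likewise, Proposition~\ref{prop-counter} concerns the assumptions on the $p$-values, and we do not claim that a particular LLM produces those sequences. Second, like the original theorem, our results concern one change point and give no guarantee for the binary segmentation algorithm used with several.

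\begin{thebibliography}{99}

\bibitem[Ben Hariz et~al.(2007)]{bwz}
S.~Ben Hariz, J.~J. Wylie, and Q.~Zhang.
Optimal rate of convergence for nonparametric change-point estimators for nonstationary sequences.
\emph{Annals of Statistics}, 35(4):1802--1826, 2007.

\bibitem[Blanchet et~al.(2026)]{blanchet}
J.~H. Blanchet, T.~T. Cai, X.~Li, H.~Liu, Q.~Long, and W.~J. Su.
Optimal watermark localization in mixed-source large language model texts.
arXiv:2608.14906, 2026.

\bibitem[Bonnerjee et~al.(2025)]{brk}
S.~Bonnerjee, S.~Roy, and S.~Karmakar.
Fast segmentation of watermarked texts from large language models through an epidemic change-point framework.
arXiv:2509.21160, 2025.

\bibitem[Carlstein(1988)]{carlstein}
E.~Carlstein.
Nonparametric change-point estimation.
\emph{Annals of Statistics}, 16(1):188--197, 1988.

\bibitem[D\"umbgen(1991)]{dumbgen}
L.~D\"umbgen.
The asymptotic behavior of some nonparametric change-point estimators.
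\emph{Annals of Statistics}, 19(3):1471--1495, 1991.

\bibitem[Etemadi(1981)]{etemadi}
N.~Etemadi.
An elementary proof of the strong law of large numbers.
\emph{Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete}, 55:119--122, 1981.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Li et~al.(2024)]{llz}
X.~Li, G.~Li, and X.~Zhang.
Segmenting watermarked texts from language models.
\emph{Advances in Neural Information Processing Systems}, 37, 2024. arXiv:2410.20670.

\bibitem[Li et~al.(2025)]{lll}
X.~Li, X.~Liu, and G.~Li.
Adaptive testing for segmenting watermarked texts from language models.
arXiv:2511.06645, 2025.

\bibitem[Madrid Padilla et~al.(2019)]{padilla}
O.~H. Madrid Padilla, Y.~Yu, D.~Wang, and A.~Rinaldo.
Optimal nonparametric change point detection and localization.
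arXiv:1905.10019, 2019.

\bibitem[van der Vaart and Wellner(1996)]{vdvw}
A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\end{thebibliography}

\newpage
\appendix
\noindent\textbf{\LARGE Appendix}
\numberwithin{equation}{section}

\section{Proof of the main result}\label{app-main}

The first lemma is deterministic. Write $\hat D=\|F_{1:\tau^*}-F_{\tau^*+1:m}\|$ for the observed jump.

\begin{lemma}\label{lem-det}
If $\hat\tau<\tau^*$, then $\|F_{\hat\tau+1:\tau^*}-F_{1:\tau^*}\|\ge(1-\gamma)\hat D$.
If $\hat\tau>\tau^*$, then $\|F_{\tau^*+1:\hat\tau}-F_{\tau^*+1:m}\|\ge\gamma\hat D$.
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-det}]
Let $k=\hat\tau<\tau^*$. By \eqref{eq-est},
\[
C_k-\frac{k}{\tau^*}C_{\tau^*}=k(F_{1:k}-F_{1:\tau^*})=(\tau^*-k)(F_{1:\tau^*}-F_{k+1:\tau^*}).
\]
Since $\|C_k\|\ge\|C_{\tau^*}\|$, the left side has norm at least $(1-k/\tau^*)\|C_{\tau^*}\|=(\tau^*-k)(1-\gamma)\hat D$. Dividing by $\tau^*-k$ gives the first claim. The second is the first applied to $p_m,\dots,p_1$.
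\end{proof}

\begin{lemma}\label{lem-lln}
Let $X_1,\dots,X_N$ be real random variables, with $X_i$ and $X_j$ independent whenever $|i-j|>B$. Let $G_n$ be the empirical cdf of the first $n$, and put $Z_n=G_n-\bbE G_n$. For integers $L\ge1$ and $1\le s\le N$,
\[
P\Big(\max_{s\le n\le N}\|Z_n\|>3/L\Big)\le\frac{3BL^4}{s}.
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem-lln}]
Fix $n$. Put $t_0=-\infty$, $t_L=+\infty$, and $t_j=\inf\{t:\bbE G_n(t)\ge j/L\}$ for $0<j<L$. Then $\bbE G_n(t_j-)-\bbE G_n(t_{j-1})\le1/L$, so monotonicity of cdfs gives
\[
Z_n(t_{j-1})-1/L\le Z_n(t)\le Z_n(t_j-)+1/L\qquad\text{for }t_{j-1}\le t<t_j.
\]
Each of the $2L$ variables $Z_n(t_{j-1})$, $Z_n(t_j-)$ is an average of $n$ centered indicators. Among their covariances at most $(2B+1)n\le3Bn$ are nonzero, and each is at most $1/4$. The variance is thus at most $3B/(4n)$, and Chebyshev's inequality yields
\begin{equation}\label{eq-cheb}
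P(\|Z_n\|>2/L)\le 2L\cdot L^2\cdot\frac{3B}{4n}=\frac{3BL^3}{2n}.
\end{equation}
Let $n_0=s$ and $n_{l+1}=\lceil(1+1/L)n_l\rceil$, so that $\sum_l1/n_l\le(L+1)/s\le2L/s$. By \eqref{eq-cheb}, outside an event of probability at most $3BL^4/s$ we have $\|Z_{n_l}\|\le2/L$ for all $n_l\le N$. In that case, for $n\le N$ with $n_l\le n<n_{l+1}$,
\[
n\|Z_n\|\le n_l\|Z_{n_l}\|+(n-n_l)\le 3n_l/L\le3n/L.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By (A2) and (A3), we can fix an integer $L$, not depending on $m$, such that $\epsilon=3/L$ satisfies the first of the following inequalities for all large $m$. Under \eqref{eq-drift} we can arrange both:
\begin{equation}\label{eq-eps}
4\epsilon<(1-\gamma)D,\qquad 4\epsilon<\gamma D-\Delta(r_m).
\end{equation}
Fix an integer $K\ge1$, and take $m$ so large that $KB\le\min(\tau^*,m-\tau^*)$. Apply Lemma~\ref{lem-lln} with $s=KB$ to $p_{\tau^*},p_{\tau^*-1},\dots,p_1$ and to $p_{\tau^*+1},\dots,p_m$. With probability at least $1-6L^4/K$, every block of length at least $KB$ that ends at $\tau^*$ or starts at $\tau^*+1$ has its empirical cdf within $\epsilon$ of its mean. We work on this event, on which $\hat D\ge D-2\epsilon$.

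If $\hat\tau\le\tau^*-KB$, then Lemma~\ref{lem-det} and (A2) give
\[
(1-\gamma)(D-2\epsilon)\le\|F_{\hat\tau+1:\tau^*}-F_{1:\tau^*}\|\le2\epsilon,
\]
contradicting the first inequality in \eqref{eq-eps}. If $\hat\tau\ge\tau^*+\max(KB,r_m)$, then Lemma~\ref{lem-det} gives
\[
\gamma(D-2\epsilon)\le\|F_{\tau^*+1:\hat\tau}-F_{\tau^*+1:m}\|\le\Delta(r_m)+2\epsilon,
\]
contradicting the second. Since $K$ is arbitrary, (i) and (ii) follow. The last assertion holds because $B=o(\rho_m)$ and $D\le1$.
\end{proof}

\section{Proofs of the additional results}

\begin{proof}[Proof of Theorem \ref{thm-peak}]
For fixed vectors $v_1,\dots,v_n$ in a normed space and independent uniform signs $e_i$,
\begin{equation}\label{eq-levy}
\bbE\max_{k\le n}\Big\|\sum_{i\le k}e_iv_i\Big\|\le2\,\bbE\Big\|\sum_{i\le n}e_iv_i\Big\|.
\end{equation}
Indeed, consider the event that some partial sum has norm above $x$. Reversing all signs after the first such sum is a measure-preserving involution of this event. The old and new totals average to that partial sum, so one of them has norm above $x$. The event is therefore at most twice as likely as the total having norm above $x$. Now integrate over $x$.

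Let $f_i(t)=\mathbf{1}\{p_i\le t\}$, and for a set $I$ of indices put $M(I)=\max_k\|\sum_{i\in I,\,i\le k}(f_i-\bbE f_i)\|$. Take $I$ to be a residue class modulo $B+1$, so that the $f_i$, $i\in I$, are independent. Let $(f_i')$ be an independent copy of them, and take the signs independent of both. Then
\begin{align*}
\bbE M(I)&\le\bbE\max_k\Big\|\sum_{i\in I,\,i\le k}(f_i-f_i')\Big\|
\le2\,\bbE\max_k\Big\|\sum_{i\in I,\,i\le k}e_if_i\Big\|\\
&\le4\,\bbE\Big\|\sum_{i\in I}e_if_i\Big\|
\le8\,\bbE\Big|\sum_{i\in I}e_i\Big|\le8\sqrt{|I|}.
\end{align*}
The first step is Jensen's inequality. The second holds because the differences $f_i-f_i'$ are independent and symmetric, so multiplying them by $e_i$ preserves their joint law. The third and fourth apply \eqref{eq-levy} given the $p$-values. For the fourth, note that $\sum_{i\in I}e_if_i(t)$ is a partial sum of the signs once they are listed in increasing order of $p_i$.

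Summing over the $B+1$ classes and using the Cauchy--Schwarz inequality shows that $M=M(\{1,\dots,m\})$ satisfies $\bbE M\le8\sqrt{m(B+1)}$. Since $C_k=\sum_{i\le k}f_i-(k/m)\sum_{i\le m}f_i$, we have $\|C_k-\bbE C_k\|\le2M$ for all $k$. Hence
\[
\mu(k)\le\|C_k\|+2M\le\|C_{\hat\tau}\|+2M\le\mu(\hat\tau)+4M,
\]
which proves \eqref{eq-regret}. The second claim follows from $|\hat\tau-\tau^*|\le r+\{\max_k\mu(k)-\mu(\hat\tau)\}/(cD)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-counter}]
~\\
(i) Let $m=4n$ and $\tau^*=n$, and take $p_1,\dots,p_n$ independent and uniform. Set $p_i=2\eta$ for $n<i\le2n$ and $p_i=\eta$ for $i>2n$. For $\eta=1/(T+1)$, these are the two smallest values a randomization $p$-value can take. Evaluating at $t=2\eta$ shows that $D\ge1-2\eta\ge4/5$.

The variable $F_{1:2n}(\eta)$ has mean $\eta/2\le1/20$ and variance at most $1/(16n)$. With probability tending to one it is below $1/16$, and then
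\[
\|C_{2n}\|\ge n\{1-F_{1:2n}(\eta)\}>15n/16.
\]
Every $k\le3n/2$ has $\|C_k\|\le k(m-k)/m\le15n/16$. On this event, therefore, $\hat\tau>3n/2=\tau^*+m/8$.

\noindent(ii) Fix a cdf $H\ne F_0$ on $[0,1]$, and put $h=\|H-F_0\|$, $b=1/(1+\kappa)$ and $a=(1-\kappa)b$, so that $b=(1+a)/2$. Let $\tau^*=\lfloor\gamma^*m\rfloor$. Take independent $p$-values with cdf $F_0$ up to $\tau^*$, then $(1-a)F_0+aH$ up to $\lfloor(m+\tau^*)/2\rfloor$, and $H$ afterwards. Then $D\to bh$ and $\Delta(1)\to(b-a)h=\kappa bh$.

Each $\bbE C_k$ is a multiple of $H-F_0$, and $\mu(k)/m=h\,g(k/m)+o(1)$ uniformly in $k$. Here $g$ is continuous and piecewise linear, with $g(0)=0$, knots at $\gamma^*$ and $(1+\gamma^*)/2$, and successive slopes
\[
(1-\gamma^*)b>0,\qquad(1-\gamma^*)b-a=(\kappa-\gamma^*)b>0,\qquad(1-\gamma^*)b-1<0.
\]
Its unique maximizer is $(1+\gamma^*)/2$. By \eqref{eq-regret}, $g(\hat\tau/m)\to\max g$ in probability, and the claim follows.
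\end{proof}

\end{document}
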